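# The optimal nonlinear Kalman–Lévy filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Lévy filter of Sornette and Ide selects a linear gain that minimizes the scale factor of the tail of the estimation error. We solve this minimization over all measurable filters. We consider linear systems of any dimension over a finite horizon. The noises are independent, with continuous positive densities asymptotic to $C_j|w|^{-1-\mu}$ for a common $\mu>0$. Unless the state can be recovered exactly, the least probability of an error larger than $t$ is $C_*t^{-\gamma}(\ln t)^m$: one filter has this asymptotic tail, and no filter has a smaller constant in the sense of the upper limit. The exponents are explicit functions of $\mu$ and of the least number $D$ of noise entries that can move the state without changing the observations. The constant is an explicit integral, which reduces to a finite sum when $D\le2$. For observable time-invariant systems, a filter with fixed finite memory attains the optimal order uniformly in time, and also the optimal constant if $\mu\le1$ or $D\le3$. Already in one dimension, the improvement over the Kalman–Lévy scale factor can be arbitrarily large.

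## 1. Introduction and Motivation

For noises with power law tails of exponent $\mu$, Sornette and Ide [1] judge a filter by the amplitude, or scale factor, of the tail of its error. They derive the equation for the best gain, discuss its unique solvability for $\mu>1$, and solve the univariate problem in closed form. Their update is linear in the data, which leaves two questions open:

- can a nonlinear filter have a smaller scale factor?
- can it have a larger exponent than $\mu$, and what is then the least scale factor?

We answer both by computing the least error tail over all filters (Theorem 1). If one or two noise entries suffice to move the state invisibly, the exponent remains $\mu$. The optimal scale factor is then obtained by solving a separate Kalman–Lévy problem for each direction in which a single noise can displace the data. If at least three entries are needed, the exponent is at least $2\mu$ and logarithmic factors may appear. We obtain the optimal constant in these cases too.

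Three lines of earlier work are related to ours.

(i) Linear filters of minimum dispersion were studied by Stuck [2], Le Breton and Musiela [3] and Rutkowski [4]. Chouity et al. [5] recently treated linear estimation for bivariate stable models. These works optimize within the linear class.

(ii) Idan and Speyer [6] compute the exact conditional law for linear systems with Cauchy noises and find a finite variance conditionally on the data. Other robust nonlinear filters appear in [7, 8]. Our criterion, like that of [1], is the unconditional tail of the error.

(iii) Jurečková [9], He et al. [10] and Kušnier and Mizera [11] study the tails of location and regression estimators and relate them to breakdown points. That a robust estimator can have a lighter tail than the noise is known from this work. Its measure of performance is logarithmic, so it does not see the scale factor.

To our knowledge, the least scale factor over all filters has not been determined before. We borrow several ideas. The integer $D$ is a minimum distance in the sense of coding theory, similar to the indices used in secure estimation [12, 13]. The competition between explanations of an outlier is familiar in Bayesian robustness [14]. Appendix A uses Hepp's sector decomposition [15], and Section 4 uses the limited memory principle of Jazwinski [16].

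Section 2 explains the mechanism for a univariate estimator. Section 3 gives the multivariate solution, and Section 4 applies it to sequential filtering. The two appendices prove Theorem 1.

## 2. Univariate estimator: the principle

Throughout the paper, the scalar noises $\omega_j$ are independent and have continuous, strictly positive densities with

$$f_j(w)\sim C_j|w|^{-1-\mu}\quad(w\to\pm\infty),\qquad C_j>0,\quad\mu>0. \tag{1}$$

This includes the symmetric Lévy laws with $\mu<2$ and all Student laws.

Take two measurements of one quantity, with errors $\omega_1,\omega_2$. A shift-equivariant estimator amounts to a guess of $\omega_1$ from $y=\omega_1-\omega_2$. A large $y$ has two explanations, $\omega_1\approx y$ and $\omega_2\approx-y$, with odds $C_1:C_2$. The guess $Ky$ has a tail proportional to $C_1|1-K|^\mu+C_2|K|^\mu$, the quantity minimized in [1]. Theorem 1 will show that no nonlinear guess does better here.

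With three measurements, a single large noise can be recognized from the data, and the median has exponent $2\mu$. The tail is then governed by data that have several explanations, each involving two large noises.

The general solution follows this pattern. We locate the most probable data that have conflicting explanations, and choose the best compromise between these explanations.

## 3. Multivariate estimator

### 3.1 Definition of the model

Let $\omega$ be a finite vector of noises satisfying (1). We observe $y=A\omega$ and estimate $x=B\omega$. The columns of $A$ and $B$ are $a_j$ and $B_j$. We identify the range of $A$ with $\mathbb R^r$, and all norms are Euclidean. An *estimator* $\hat x$ is any measurable function of $y$ and of a random element independent of $\omega$.

A vector $v\in\ker A$ is a *relation*. It is *active* if $Bv\ne0$. A *circuit* is a minimal support of a nonzero relation. It determines that relation up to a scalar, and is called active if the relation is. Every relation is a linear combination of circuit relations supported within its own support. Hence

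$$D=\min\{|\operatorname{supp}v|:\ Av=0,\ Bv\ne0\}$$

is the least size of an active circuit. If $D=\infty$, then $x$ is a linear function of $y$. We assume $D<\infty$.

A set $S$ of indices is *independent* if its columns $a_j$ are, and a *basis* if they also span $\mathbb R^r$. Write $[S]$ for their span. For independent $S$ and $u\in[S]$, let $\omega^S(u)$ be the solution of $A\omega=u$ supported in $S$, and put $b_S(u)=B\omega^S(u)$.

**Lemma 1.** *Let $S,S'$ be independent. If $b_S$ and $b_{S'}$ differ on a subspace $L\subset[S]\cap[S']$, then $|S|+|S'|-\dim L\ge D-1$.*

*Proof.* For some $u\in L$, the relation $\omega^S(u)-\omega^{S'}(u)$ is active. So $S\cup S'$ contains an active circuit and has rank at least $D-1$. Its rank is at most $|S|+|S'|-\dim L$. ∎

### 3.2 Conflicting explanations

Let $D\ge2$ and set

$$\gamma=\begin{cases}(D-1)\mu,&\mu\le1,\\ D-1+(\mu-1)\lceil D/2\rceil,&\mu\ge1,\end{cases}\qquad \theta=\min\Big(\frac12,\frac1{1+\mu}\Big). \tag{2}$$

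Large noises may occur on several scales at once. We describe this by a flag $\mathcal F$ of subspaces $0=L_0\subset L_1\subset\dots\subset L_p$, of dimensions $d_1<\dots<d_p$. The *level* of a linear form is the first $i$ for which it does not vanish identically on $L_i$.

An *explanation* of $\mathcal F$ is an independent set $S$ with $L_p\subset[S]$, such that every form $\omega^S_j$, $j\in S$, has a level $i(j)\le p$. Its *profile* is the vector $s$ with $s_i=\#\{j\in S:i(j)\le i\}$.

The flag is *critical* if it has explanations $S,S'$ such that $b_S$ and $b_{S'}$ differ on $L_1$, and the dimensions and the two profiles are those in the applicable row below. The table also defines $m$.

| Row | Regime | $(d_i)$ | Profiles | $m$ |
|---|---|---|---|---|
| I | $\mu<1$ or $D\le3$ | $(D-1)$ | $s=s'=(D-1)$ | $0$ |
| II | $\mu>1$, $D\ge4$ even | $(1)$ | $s=s'=(D/2)$ | $0$ |
| III | $\mu=1$, $D=4$ | $(1,3)$ | $s=s'=(2,3)$ | $1$ |
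| IV | $\mu=1$, $D\ge5$ | $(1,2,\dots,D-1)$ | $s_i+s'_i=D-1+i$, and $s-s'$ has entries of both signs | $D-3$ |
| V | $\mu>1$, $D\ge5$ odd | $(1,2,\dots,\frac{D+1}2)$ | $s_i=\frac{D-3}2+i$, $s'_i=\frac{D+1}2$ | $\frac{D-3}2$ |

In every row,

$$s_i+s_i'-d_i=D-1,\qquad(1+\mu)\big(\theta s_i+(1-\theta)s'_i\big)-d_i=\gamma. \tag{3}$$

**Lemma 2.** *Critical flags exist. Each of their subspaces is an intersection of two spans of columns, so there are finitely many. Every explanation of a critical flag has a profile that is componentwise at least $s$ or at least $s'$.*

*Proof.* Let $S_i,S'_i$ consist of the elements of level at most $i$. Lemma 1, applied to $[S_i]\cap[S_i']$, together with (3), shows that this intersection equals $L_i$.

Let $U$ be any explanation. On $L_1$, the map $b_U$ differs from $b_S$ or from $b_{S'}$, say from $b_{S'}$. Lemma 1 gives $|U_i|+s_i'-d_i\ge D-1$, that is, $|U_i|\ge s_i$ for all $i$.

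For existence, take an active circuit $Z$ of size $D$, with relation $v$. Take profiles from the table. In row IV, start from $(s_1,s_1')=(2,D-2)$ and raise first $s$, then $s'$, to $D-1$ by unit steps. Choose increasing proper subsets $S_i,S_i'$ of $Z$ with these sizes and with union $Z$. Then $L_i=[S_i]\cap[S_i']$ has dimension $d_i$. It contains $a_j$ for $j\in S_i\cap S_i'$, as well as

$$u=\sum_{j\in S_i\setminus S_i'}v_ja_j=-\sum_{j\in S_i'}v_ja_j.$$

Thus $S=S_p$ and $S'=S'_p$ have the required profiles, and $b_S(u)-b_{S'}(u)=Bv\ne0$. ∎

In particular, $s$ and $s'$ are the minimal profiles of the flag and are determined by it. In row IV their order will be immaterial. Let $\mathcal S(\mathcal F)$ be the set of all explanations with profile $s$ or $s'$.

### 3.3 Solution

Given a critical flag, decompose $y=u_1+\dots+u_p+z$, with $u_i\in L_i\cap L_{i-1}^\perp$ and $z\in L_p^\perp$. Define unit vectors $\hat u_i$ and logarithmic coordinates by

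$$u_i=e^{\tau_i+\dots+\tau_p}\hat u_i,\qquad\sigma=\sum_i\tau_i=\ln|u_1|,\qquad h=(1+\mu)(s-s')\cdot\tau.$$

Let $d\hat u$ be the product of the surface measures of the unit spheres, with counting measure on a sphere of two points.

In rows I–III, let $\nu_{\mathcal F}$ be the unit mass at $h=0$. In rows IV and V, let $\nu_{\mathcal F}(dh)=c_{\mathcal F}\,dh$. Here $c_{\mathcal F}>0$ is the density at $(1,0)$ of the image of Lebesgue measure on $\{\tau\ge0\}$ under $\tau\mapsto(\sigma,h)$.

For $S\in\mathcal S(\mathcal F)$, let $\Pi_S$ be the orthogonal projector on $[S]^\perp$. Let $p_S$ be the continuous positive density of $\Pi_Sy$, with $p_S=1$ if $\Pi_S=0$. The weight of $S$ is

$$w_S(\hat u,z,h)=\chi_S(h)\,g_S(z)\prod_{j\in S}\frac{C_j}{|\omega_j^S(\hat u_{i(j)})|^{1+\mu}},\qquad g_S(z)=\frac{p_S(\Pi_Sz)}{\sqrt{\det A_S^TA_S}},$$

where $\chi_S=e^{-(1-\theta)h}$ for profile $s$ and $\chi_S=e^{\theta h}$ for profile $s'$. Finally, put

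$$C_*=\frac1\gamma\sum_{\mathcal F\text{ critical}}\int\min_b\sum_{S\in\mathcal S(\mathcal F)}w_S(\hat u,z,h)\,|b_S(\hat u_1)-b|^\gamma\ d\hat u\,dz\,\nu_{\mathcal F}(dh). \tag{4}$$

For $D=1$, put $\gamma=\mu$ and $m=0$, and define $C_*$ by (6) below. In all cases write $\varphi(t)=t^{-\gamma}(\ln t)^m$.

**Theorem 1.** *Assume (1) and $D<\infty$. Then $0<C_*<\infty$, and the following hold.*

*(i) There is $c>0$ such that every estimator satisfies*

$$P(|x-\hat x|>t)\ge c\,\varphi(t)\quad(t\ge2),\qquad\limsup_{t\to\infty}\frac{P(|x-\hat x|>t)}{\varphi(t)}\ge C_*. \tag{5}$$

*(ii) There is an estimator with $P(|x-\hat x|>t)\sim C_*\varphi(t)$.*

*(iii) Let $J(y)$ be a basis minimizing $\sum_j\ln(1+|\omega^J_j(y)|)$, with ties broken in a fixed order. The estimator $\hat x^\flat=b_{J(y)}(y)$, which uses neither $\mu$ nor the $C_j$, has $P(|x-\hat x^\flat|>t)=O(\varphi(t))$.*

The criterion in (iii) is the log-sum penalty of sparse recovery [17]. The estimator in (ii) modifies $\hat x^\flat$ near the critical flags. There it equals $|u_1|$ times the minimizer $b$ in (4). The precise regions are given in the appendices.

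If $B$ is replaced by each of its rows in turn, the theorem minimizes the tails of all components of the error simultaneously. It therefore also covers the trace criterion of [1].

### 3.4 Special cases

**Case $D\le2$.** For $D=2$, a critical flag is a line $L$, and its explanations are the single indices with $0\ne a_j\in L$. They share the density $p_S$, which integrates to one. Formula (4) becomes

$$C_*=\frac2\mu\bigg[\sum_{j:\,a_j=0}C_j|B_j|^\mu+\sum_{\text{lines }L}\ \min_K\sum_{j:\,0\ne a_j\in L}C_j|B_j-Ka_j|^\mu\bigg], \tag{6}$$

where $K$ ranges over gain matrices. The first sum vanishes unless $D=1$.

By comparison, the linear estimator $Ky$ has tail constant $\frac2\mu\sum_jC_j|B_j-Ka_j|^\mu$. It must use the same gain for every line. It is optimal among all estimators exactly when this gain attains every minimum in (6).

**Case $\mu\le1$ or $D\le3$.** Let $D\ge2$. In rows I, III and IV, every $S\in\mathcal S(\mathcal F)$ spans $F=L_p$, which is also the span of an active circuit of size $D$. Again $p_S$ is a common factor and integrates to one. Grouping the flags by their last subspace gives

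$$C_*=\sum_FC_*(F). \tag{7}$$

Here $F$ ranges over the spans of active circuits of size $D$, and $C_*(F)$ is the optimal constant of the model that keeps only the noises with $0\ne a_j\in F$. For $D=1$, (6) is the same decomposition over the active circuits of size two, plus one term for each active circuit of size one.

For given noise laws, $C_*(F)$ depends only on the relations among these columns and on the values of $B$ on those relations. Indeed, two observation matrices with the same kernel give the same information, and two matrices $B$ that agree on this kernel differ by a linear function of the data.

## 4. The nonlinear Kalman–Lévy filter

### 4.1 Problem

Consider the system

$$x_k=Mx_{k-1}+G^\eta\eta_k,\qquad y_k=Hx_k+G^\epsilon\epsilon_k,\qquad k\ge1, \tag{8}$$

with $x_k\in\mathbb R^N$. All components of all $\eta_k,\epsilon_k$ are independent and satisfy (1). A *filter* is any measurable estimate of $Qx_k$ from $y_1,\dots,y_k$, where $Q$ is a fixed matrix.

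Suppose that $x_0$ is known, or is a linear function of further independent noises of type (1). Stacking the observations gives the model of Section 3. Theorem 1 then solves the filtering problem at each finite horizon, even for time-dependent matrices. It solves prediction and smoothing in the same way.

A sequential method should also have bounded memory and an error that does not deteriorate with time. For this we assume that the matrices and noise laws are constant in time, and that $(M,H)$ is observable: $\bigcap_{i<N}\ker HM^i=0$.

Let $D$ now be the least number of nonzero scalar entries in a noise sequence that, starting from $x_0=0$, gives $y_1=\dots=y_k=0$ and $Qx_k\ne0$ for some $k$. We assume $D<\infty$ and put

$$D'=\max(D,2),\qquad W=2ND'.$$

### 4.2 Solution

**Theorem 2.** *Let (8) be time-invariant and observable, with noises satisfying (1) and $D<\infty$. Let $\varphi$ correspond to $(\mu,D)$, and let $C_*$ be the constant of Theorem 1 for $x_0=0$ and horizon $W$. For every $k\ge W$, and every $x_0$ independent of the noises:*

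*(i) Every filter satisfies (5), with constants that do not depend on $k$ or on the law of $x_0$.*

*(ii) One fixed function of the last $W$ observations gives an error whose law depends neither on $k$ nor on $x_0$. Its tail is asymptotic to $C_W\varphi(t)$, with $C_W<\infty$.*

*(iii) If $\mu\le1$ or $D\le3$, then $C_W=C_*$.*

*Proof.* Number the last $W$ times $1,\dots,W$. Let $\omega$ collect their noises, and let $\xi$ be $M$ times the state preceding them. The stacked observations and the target have the form

$$Y=\mathcal O\xi+A\omega,\qquad Qx_W=\Phi\xi+B\omega.$$

By observability, $\mathcal O$ has a left inverse $\mathcal O^+$. We compare two static models.

*Model 0* is $(A,B)$. Any filter, after subtraction of $\Phi\xi$, is an estimator for this model, with $\xi$ and the earlier data as the independent random element.

*Model 1* is $\big((1-\mathcal O\mathcal O^+)A,\ B-\Phi\mathcal O^+A\big)$. Its observation is $(1-\mathcal O\mathcal O^+)Y$ and its target is $Qx_W-\Phi\mathcal O^+Y$. An estimator for this model thus yields a filter that uses only $Y$, with an error that depends only on $\omega$.

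By Theorem 1, it remains to show that both models have distance $D$, and that their constants agree in case (iii).

A relation of model 1 is a noise sequence that gives zero output for some $\xi$. Its target value is the resulting $Qx_W$. The relations of model 0 are those with $\xi=0$.

Call $N$ consecutive times without noise a *gap*. Along a relation, observability forces the state to vanish during a gap. The part of the relation after the gap is therefore a relation of model 0 with the same final state. This has two consequences.

(a) Among sequences supported after time $N$, the two models have the same relations and the same target values.

(b) In either model, a circuit with an entry before a gap has no entry after it, by minimality, and is inactive.

By (b), an active circuit of size at most $D'$ lies in the last $ND'$ times. Any circuit of size at most $D'$ that meets it lies in the last $N(2D'-1)$ times, hence after time $N$.

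The argument for (b) applies at any horizon. A sequence realizing $D$ can thus be shifted into the window, so model 0 has distance $D$. By (a), the two models have the same active circuits of size at most $D'$, so model 1 also has distance $D$. This proves (i) and (ii).

Finally, let $Z$ be an active circuit of size $D'$. A nonzero column $a_j$ lies in its span exactly when $j$ belongs to a circuit that is contained in $Z\cup\{j\}$, meets $Z$, and has size at most $D'$. These indices $j$ are therefore the same in both models, and all lie after time $N$. By (a), their relations and target values agree. The decompositions (6) and (7) then agree term by term, which proves (iii). ∎

### 4.3 Univariate filter

Take $N=1$, one sensor with $H\ne0$, and $Q=G^\eta=G^\epsilon=1$. Let the noise scale factors be $C^\eta$ and $C^\epsilon$. Then $D=2$. The only active circuit of size two is $\{\eta_k,\epsilon_k\}$, and no earlier noise has a column on the same line. Hence

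$$\frac\mu2C_*=\min_K\big(|1-KH|^\mu C^\eta+|K|^\mu C^\epsilon\big).$$

The factor $\mu/2$ converts to the normalization of [1]. The optimum does not depend on $M$, and four observations suffice to attain it.

For $\mu>1$, set $\lambda=(C^\epsilon/C^\eta)^{1/\mu}/|H|$ and

$$\psi(b)=\big(b^{-1/(\mu-1)}+\lambda^{-\mu/(\mu-1)}\big)^{-(\mu-1)}.$$

In units of $C^\eta$, the optimal scale factor is $\psi(1)<1$. The stationary Kalman–Lévy scale factor $\bar b$ solves $\bar b=\psi(1+|M|^\mu\bar b)$ [1]. Since $\psi$ is strictly increasing, $\bar b>\psi(1)$ whenever $M\ne0$. For the example of [1], with $\mu=1.2$, $\lambda=1$ and $M=0.9$, the value $0.99$ falls to $2^{-0.2}\approx0.87$.

If $|M|\ge1$, the ratio $\bar b/\psi(1)$ tends to infinity with $\lambda$. Otherwise a finite limit point of $\bar b$ would satisfy $\bar b=1+|M|^\mu\bar b$, which is impossible.

Small changes to this model alter the exponent itself.

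- With $n$ sensors having nonzero gains and independent noises, a hidden displacement needs one dynamical noise and all $n$ current sensor noises. Thus $D=n+1$. Two sensors give $\gamma=2\mu$. For Cauchy noises, a filter with finite mean square error exists if and only if $n\ge3$.
- With one sensor, $M\ne0$ and $x_0$ known, suppose that $x_k$ is estimated after $y_{k+1}$ has arrived. A hidden displacement now also needs a noise at time $k+1$, so $D=3$. One step of delay doubles the exponent.

## 5. Conclusion

For linear models with independent noises of type (1), we have determined the exponent, the logarithmic factor and the scale factor of the least error tail over all estimators. The Kalman–Lévy minimization survives in (4) and (6), where it is carried out separately for each conflict in the data and with exponent $\gamma$.

These results concern the far tail. We give no rate of convergence to the asymptotic regime, and the enumeration of bases may be costly in high dimension. For $\mu>1$ and $D\ge4$, the optimal constant is attained at each finite horizon by using all the data, but for the fixed-memory filter we have proved only the optimal order.

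## Appendix A. Location of the large errors

Let $D\ge2$ and $\langle w\rangle=1+|w|$. The letter $c$ denotes positive constants. For a basis $I$, put

$$\rho_I(y)=\prod_{j\in I}\langle\omega_j^I(y)\rangle^{-1-\mu}.$$

Let $\Lambda$ be the finite set of all forms $\omega^I_j$, with $I$ a basis and $j\in I$.

For a critical flag and a large integer $R$, let $\Gamma_{\mathcal F,R}$ be the set of $y$ satisfying, for all $i$,

$$\sigma\ge1,\qquad|z|,|h|\le R,\qquad\tau_i\ge\sigma/R,\qquad|\lambda(\hat u_i)|\ge1/R\ \text{ for all }\lambda\in\Lambda\text{ of level }i.$$

These sets increase with $R$. Put $\Gamma_R=\bigcup_{\mathcal F}\Gamma_{\mathcal F,R}$.

**Proposition 3.** *We have $P(|x-\hat x^\flat|>t)=O(\varphi(t))$. Moreover,*

$$\varepsilon_R:=\limsup_{t\to\infty}\frac{P(y\notin\Gamma_R,\ |x-\hat x^\flat|>t)}{\varphi(t)}\longrightarrow0\qquad(R\to\infty).$$

### A.1 Reduction to pairs of bases

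Scan the indices in decreasing order of $|\omega_j|$, keeping each one whose column is independent of those already kept. This gives a basis $I=I(\omega)$. For $j\notin I$, let $v^j$ be the relation supported in $I\cup\{j\}$ with $v^j_j=1$. It involves only indices $i$ with $|\omega_i|\ge|\omega_j|$, and

$$\omega=\omega^I(y)+\sum_{j\notin I}\omega_jv^j. \tag{9}$$

Hence $|\omega_i^I(y)|=O(|\omega_i|)$ for $i\in I$. Since $f_j(w)\asymp\langle w\rangle^{-1-\mu}$, the joint density of $(y,\omega_{I^c})$ on the event $I(\omega)=I$ is

$$O\Big(\rho_I(y)\prod_{j\notin I}\langle\omega_j\rangle^{-1-\mu}\Big). \tag{10}$$

If $|x-b_I(y)|>t/2$, then (9) gives an active $v^j$ with $|\omega_j|\ge ct$. At least $D$ noises are then this large, so

$$P(|x-b_{I(\omega)}(y)|>t/2)=O(t^{-D\mu})=o(\varphi(t)). \tag{11}$$

The basis $J(y)$ maximizes $\rho_J(y)$. By (10) and (11), it suffices to prove the two assertions of the proposition for each integral

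$$\int\min(\rho_I,\rho_J)\,\mathbf 1\{|b_I(y)-b_J(y)|>t/2\}\,dy,\qquad b_I\ne b_J. \tag{12}$$

### A.2 Sectors

Given $y$, choose $\lambda_r,\lambda_{r-1},\dots,\lambda_1\in\Lambda$ in turn. Each minimizes $|\lambda(y)|$ among the forms outside the span of those already chosen. These choices and the signs of $\zeta_d=\lambda_d(y)$ divide $\mathbb R^r$ into finitely many sectors. Fix one. In it, $|\zeta_1|\ge\dots\ge|\zeta_r|$.

Let $V_d=\{\lambda_{d+1}=\dots=\lambda_r=0\}$, of dimension $d$. If $\lambda\in\Lambda$ vanishes on $V_{d-1}$ but not on $V_d$, then $|\lambda(y)|\asymp|\zeta_d|$. The lower bound follows from the choice of $\lambda_d$. The upper bound holds because $\lambda$ is a combination of $\lambda_d,\dots,\lambda_r$.

Put $\alpha_d=\ln(\langle\zeta_d\rangle/\langle\zeta_{d+1}\rangle)\ge0$, with $\zeta_{r+1}=0$. Let $n_d$ and $n_d'$ count the coordinates of $\omega^I$ and $\omega^J$ that do not vanish on $V_d$. Both counts are nondecreasing in $d$ and at least $d$. We have

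$$\rho_I\asymp e^{-(1+\mu)n\cdot\alpha},\qquad\rho_J\asymp e^{-(1+\mu)n'\cdot\alpha},\qquad dy=c\,e^{\sum_dd\,\alpha_d}\,d\alpha.$$

Let $q$ be the first $d$ for which $b_I$ and $b_J$ differ on $V_d$. Then $|b_I(y)-b_J(y)|=O(|\zeta_q|)$. The indicator in (12) therefore forces

$$\Sigma:=\sum_{d\ge q}\alpha_d\ge\ln t-O(1).$$

Write $\delta=n-n'$. Interpolating between $\rho_I$ and $\rho_J$, as in Chernoff's bound, we get

$$\min(\rho_I,\rho_J)\,dy=O\big(e^{-\kappa\cdot\alpha-c|\delta\cdot\alpha|}\big)\,d\alpha,\qquad\kappa_d=(1+\mu)\big(\theta n_d+(1-\theta)n'_d\big)-d\ge\mu d. \tag{13}$$

This also holds with any other value in $(0,1)$ in place of $\theta$.

For $d\ge q$, Lemma 1 gives $e_d:=n_d+n'_d-d-(D-1)\ge0$. Exchange $I$ and $J$ if necessary, so that $n_q'\ge n_q$. Then $n'_d\ge\lceil D/2\rceil$ for $d\ge q$. For these $d$, substitution of (2) yields

$$\kappa_d-\gamma=\begin{cases}\mu e_d+(1-\mu)\big(\tfrac12(n_d+n'_d)-d\big),&\mu<1,\\ e_d+(\mu-1)\big(n'_d-\lceil D/2\rceil\big),&\mu\ge1,\end{cases} \tag{14}$$

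and every term on the right is nonnegative.

Call $d\ge q$ *tight* if $\kappa_d=\gamma$, and let $\mathcal T$ be the set of tight indices. A tight index has $e_d=0$, hence $d\le n_d,n_d'\le D-1$. There are two cases.

*(a) $\delta$ does not take both signs on $\mathcal T$.* Change $\theta$ slightly in (13), in the direction that raises $\kappa_d$ at the tight indices with $\delta_d\ne0$. The strict inequalities at the other indices persist. Redefine $\mathcal T$ accordingly. Its elements now satisfy $n_d=n_d'=(D-1+d)/2$. By (14):

- if $\mu<1$, only $d=D-1$ is possible;
- if $\mu>1$, only $d=1$ is possible for even $D$, and only $d=2$ for odd $D$;
- if $\mu=1$, then $d\le D-1$ has the parity of $D-1$, which leaves at most $\lfloor D/2\rfloor$ values.

Put $m'=|\mathcal T|-1$. Then $m'\le m$, with equality only if the tight indices and their counts are those of the applicable row I, II or III.

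*(b) $\delta$ takes both signs on $\mathcal T$.* Then $\mu\ge1$. Take tight indices $d<d'$ with opposite signs. The larger count at $d$ is at least $(D+1)/2$, and the other count has overtaken it at $d'$. Thus $(D+3)/2\le D-1$, that is, $D\ge5$.

For $\mu=1$, we have $|\mathcal T|\le D-1$. For $\mu>1$, tight indices have $n'_d=\lceil D/2\rceil$. Even $D$ would then give $\delta_d=d-1\ge0$, so $D$ is odd and $|\mathcal T|\le(D+1)/2$.

Put $m'=|\mathcal T|-2$. Then $m'\le m$, with equality only for the data of row IV or V.

### A.3 Integration

If $\mathcal T$ is empty, the sector contributes $O(t^{-\gamma-c})$. Otherwise let $\alpha'$ collect the coordinates outside $\mathcal T$. The integrand in (13) is

$$O\big(e^{-\gamma\Sigma-c|\alpha'|-c|\delta\cdot\alpha|}\big).$$

Fix $\alpha'$, $\Sigma$ and, in case (b), $\delta\cdot\alpha$. These are independent linear conditions. They leave a polytope of dimension $m'$ and diameter $O(\Sigma)$. The sector therefore contributes $O(t^{-\gamma}(\ln t)^{m'})$, which proves the first assertion.

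For the second, only sectors with $m'=m$ matter. In such a sector, $\mathcal F=(V_d)_{d\in\mathcal T}$ is a critical flag. Its two explanations are the supports of $\omega^I$ and $\omega^J$ on its last subspace.

Fix a large $R'$. The region $|\alpha'|+|\delta\cdot\alpha|>R'$ contributes $O(e^{-cR'}\varphi(t))$. In the rest, the region where some tight $\alpha_d$ is below $\Sigma/R'$ contributes $O(\varphi(t)/R')$ for large $t$. Indeed, this region is eventually empty in rows I and II. In the other rows, no tight $\alpha_d$ is constant on the affine spaces defining the polytopes, so the region consists of slabs of width $O(\Sigma/R')$. For rows IV and V, this uses the fact that $\delta$ takes at least three values on $\mathcal T$.

In what remains, the $\langle\zeta_d\rangle$ with $d_{i-1}<d\le d_i$ are mutually comparable. The ratios between successive groups tend to infinity, and the $\zeta_d$ with $d>d_p$ are bounded. Since $\operatorname{dist}(y,V_d)\asymp|\zeta_{d+1}|$, it follows that

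$$|u_i|\asymp|\zeta_{d_i}|,\qquad|z|=O(1),\qquad\tau_i=\alpha_{d_i}+O(1),\qquad h=O(1),$$

and that $|\lambda(\hat u_i)|\ge c$ for forms of level $i$. The constants depend on $R'$. For large $t$, this remaining part lies in $\Gamma_{\mathcal F,R}$ for some $R=R(R')$. Letting $R'\to\infty$ completes the proof. ∎

## Appendix B. Proof of the optimality of the solution

Until Section B.4 we keep $D\ge2$. Proposition 3 has proved part (iii) of Theorem 1.

### B.1 The conditional law near a critical flag

Fix $\mathcal F$ and $R$. All estimates below are uniform on $\Gamma_{\mathcal F,R}$ as $\sigma\to\infty$. Put $u=u_1+\dots+u_p$ and $\Theta=\exp(-\gamma\sigma-\sum_id_i\tau_i)$. By (3), every $S\in\mathcal S(\mathcal F)$, with profile $s^S$, satisfies

$$e^{-(1+\mu)s^S\cdot\tau}=\Theta\,\chi_S(h). \tag{15}$$

**Lemma 4.** *For large $\sigma$, the events $E_S=\{|\omega-\omega^S(u)|\le|u_p|^{2/3}\}$, $S\in\mathcal S(\mathcal F)$, are disjoint. On $E_S$, the density of $y$ is $(1+o(1))\,\Theta w_S\asymp\Theta$, and $x=e^\sigma(b_S(\hat u_1)+o(1))$. Outside these events, the density of $y$ is $o(\Theta)$.*

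*Proof.* A form $\lambda\in\Lambda$ of level $i$ satisfies $\lambda(y)\sim\lambda(u)\sim\lambda(u_i)$, which has size $\asymp|u_i|$. Forms vanishing on $L_p$ are bounded at $y$. In particular, $\omega^S(u)$ has support exactly $S$, with entries of size at least $c|u_p|$. This gives the disjointness. The formula for $x$ follows from the definition of $E_S$.

For a basis $I$, the support $U$ of $\omega^I$ on $L_p$ is an explanation, and $\rho_I\asymp e^{-(1+\mu)s^U\cdot\tau}$. By Lemma 2 and (15), this is $O(\Theta)$, and it is $o(\Theta)$ unless $U\in\mathcal S(\mathcal F)$. By (10), we may discard with density $o(\Theta)$ both the latter bases and the event that some $j\notin I(\omega)$ has $|\omega_j|>|u_p|^{1/2}$. On the remaining event, (9) shows that some $E_S$ holds.

To compute the density on $E_S$, extend $S$ to a basis $I$ and parametrize the solutions of $A\omega=y$ by $\xi=\omega_{I^c}$. On $E_S$, each $j\in S$ satisfies

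$$f_j(\omega_j)=(1+o(1))\,C_j|\omega_j^S(u_{i(j)})|^{-1-\mu}.$$

The other factors, integrated over all $\xi$, give

$$\frac1{|\det A_I|}\int\prod_{j\in I\setminus S}f_j\big(\omega^I_j(z-A_{I^c}\xi)\big)\prod_{j\notin I}f_j(\xi_j)\,d\xi=g_S(z).$$

The event $E_S$ includes all $|\xi|\le|u_p|^{1/2}$, and the $f_j$ are bounded. Restriction to $E_S$ therefore changes this integral by $o(1)$. Since $g_S$ is bounded below on $|z|\le R$, (15) finishes the proof. ∎

We need two further observations. First, for fixed $R$ the sets $\Gamma_{\mathcal F,R}$ are disjoint outside a bounded region. The sizes of the forms $\lambda(y)$ determine their levels, and by Lemma 2 each $L_i$ is the common zero set of the forms in $\Lambda$ that vanish on it.

Second, polar coordinates give $\Theta\,dy=e^{-\gamma\sigma}d\tau\,d\hat u\,dz$. On $\Gamma_{\mathcal F,R}$, the image of this measure in the variables $(\sigma,\hat u,z,h)$ is

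$$(1+o(1))\,\pi_{\mathcal F,R}\,e^{-\gamma\sigma}\sigma^m\,d\sigma\,d\hat u\,dz\,\nu_{\mathcal F}(dh), \tag{16}$$

where $\pi_{\mathcal F,R}\uparrow1$ as $R\to\infty$. In rows I–III this is immediate. In rows IV and V, the density of $(\sigma,h)$ on the cone $\{\tau_i\ge\sigma/R\}$ is homogeneous of degree $p-2=m$. For large $R$ it is continuous at $(1,0)$, because $h$ takes both signs inside the cone. Its value there increases to $c_{\mathcal F}$.

Let $C_R$ be the expression (4), with $(\hat u,z,h)$ restricted as in $\Gamma_{\mathcal F,R}$ and with the factors $\pi_{\mathcal F,R}$ inserted. Monotone convergence gives $C_R\uparrow C_*$.

### B.2 Lower bounds

By Lemma 2 there is a critical flag. For large $R$, it has a set of admissible $(\hat u,z,h)$ of positive measure on which $|b_S(\hat u_1)-b_{S'}(\hat u_1)|\ge c$. In particular $C_*>0$.

On this set, once $\sigma$ exceeds $\ln t$ by a large constant, the values of $x$ on $E_S$ and on $E_{S'}$ are more than $2t$ apart. Any estimate is then wrong by more than $t$ throughout one of these two events. Lemma 4 and (16) give the first bound in (5) for large $t$, uniformly over estimators. Monotonicity extends it to $t\ge2$.

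For the second bound, let $\bar C$ be the upper limit in (5), which we may assume finite. Integrating the tail gives

$$E\min(|x-\hat x|,T)^\gamma\le(\gamma\bar C+o(1))\frac{(\ln T)^{m+1}}{m+1}. \tag{17}$$

On $\bigcup_SE_S$, the vector $x$ lies in a ball about the origin of radius $O(e^\sigma)$. For $\sigma\le\ln T-O(1)$, this ball has diameter at most $T$. If $\hat x'$ is the projection of $\hat x$ on the ball, then $\min(|x-\hat x|,T)\ge|x-\hat x'|$.

Apply Lemma 4 and the uniform continuity of $|\cdot|^\gamma$ on bounded sets. Whatever the value of $\hat x$, such a $y$ contributes to the left side of (17) a density of at least

$$e^{\gamma\sigma}\Theta\Big(\min_b\sum_Sw_S|b_S(\hat u_1)-b|^\gamma-o(1)\Big).$$

Integrating with (16) and summing over flags gives the lower bound $(\gamma C_R-o(1))(\ln T)^{m+1}/(m+1)$. Hence $\bar C\ge C_R$ for all $R$, and so $\bar C\ge C_*$. Applying this to $\hat x^\flat$ shows that $C_*<\infty$.

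### B.3 Attainment

Let $\beta(\hat u,z,h)$ be a measurable minimizer in (4), for instance the lexicographically smallest. It lies in the convex hull of the $b_S(\hat u_1)$. Put $\hat x^{\mathcal F}=e^\sigma\beta$.

Both $\hat x^{\mathcal F}$ and $\hat x^\flat$ are $O(|y|)$, with constants independent of $R$. By (11), there is $c_0>0$ such that, for any estimator pieced together from them,

$$P(|y|<c_0t,\ |x-\hat x|>t)=o(\varphi(t)). \tag{18}$$

On $|y|\ge c_0t$, use Lemma 4 and (16), and substitute $\sigma=\ln t+v$. Dominated convergence and the identity $\int e^{-\gamma v}\mathbf 1\{ae^v>1\}\,dv=a^\gamma/\gamma$ give

$$a_R(t):=\frac1{\varphi(t)}\sum_{\mathcal F}P\big(y\in\Gamma_{\mathcal F,R},\ |x-\hat x^{\mathcal F}|>t\big)\longrightarrow C_R. \tag{19}$$

For all large integers $R$, choose $t_R\ge2$ with $t_{R+1}\ge t_R^3$, so large that:

1. the sets $\Gamma_{\mathcal F,R}\cap\{|y|\ge t_R\}$ are disjoint;
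2. their total probability is at most $t_R^{-\gamma/2}$, which is possible by Lemma 4 and (16);
3. for $t\ge t_R$, we have $a_{R+1}(t)\le C_*+1/R$ and
$$P(y\notin\Gamma_{R-1},\ |x-\hat x^\flat|>t)\le(\varepsilon_{R-1}+1/R)\,\varphi(t).$$

Define $\hat x=\hat x^{\mathcal F}$ if $y\in\Gamma_{\mathcal F,R}$ and $|y|\ge t_R$ for some $R$. Define $\hat x=\hat x^\flat$ otherwise. This is unambiguous by condition 1 and the monotonicity of the regions.

Let $t_R\le t<t_{R+1}$, with $R$ so large that $c_0t\ge t_{R-1}$. By (18) we may assume $|y|\ge c_0t$. If $\hat x^\flat$ is used, then $y\notin\Gamma_{R-1}$. If $\hat x^{\mathcal F}$ is used through an index at most $R+1$, the error is counted in $a_{R+1}(t)$. The larger indices have total probability at most $\sum_{j\ge R+2}t_j^{-\gamma/2}=O(t^{-3\gamma/2})$. Therefore

$$\frac{P(|x-\hat x|>t)}{\varphi(t)}\le C_*+\varepsilon_{R-1}+\frac2R+o(1).$$

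By Proposition 3, the upper limit is at most $C_*$. By (18) and (19), the lower limit is at least $C_R$ for every $R$. This proves (ii).

### B.4 The case $D=1$

Put $X''=\sum_{a_j=0}B_j\omega_j$. The error of any estimator is $X'+X''$, where $X'$ is its error in the model without the zero columns. These two terms are independent. For $0<\varepsilon<1$,

$$P(|X'+X''|>t)\le P(|X'|>(1-\varepsilon)t)+P(|X''|>(1-\varepsilon)t)+P(|X'|>\varepsilon t)\,P(|X''|>\varepsilon t),$$

$$P(|X'+X''|>t)\ge P(|X'|>(1+\varepsilon)t)\,P(|X''|\le\varepsilon t)+P(|X''|>(1+\varepsilon)t)\,P(|X'|\le\varepsilon t).$$

These standard inequalities show that tail constants at exponent $\mu$ add for independent vectors. The same holds for upper limits when one of the two constants is a limit. In particular, the constant of $X''$ is the first term of (6).

The reduced model has distance at least two. By the cases already proved, the least upper limit of $t^\mu P(|X'|>t)$ is the second term of (6), and it is attained as a limit. This term is zero if the reduced distance exceeds two. We obtain (ii) and the second bound in (5). Part (iii) follows because zero columns belong to no basis.

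Finally, take $j$ with $a_j=0$ and $B_j\ne0$. Conditioning on everything except $\omega_j$ gives

$$P(|x-\hat x|>t)\ge\inf_bP(|B_j\omega_j-b|>t)\ge c\,t^{-\mu}\qquad(t\ge2).$$

This completes the proof of Theorem 1. ∎
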